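# Optimal transport from a log-concave measure with subexponential algorithms and neural networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Networks modelled on Langevin Monte Carlo turn samples of a reference distribution into samples of a target, but they do not approximate the optimal transport map between the two. We show that this map can be computed in subexponential time when the reference is log-concave. The target may be any log-concave measure, a mixture of such measures, or a bounded perturbation of a mixture. For densities on $\mathbb R^d$ given by oracles, we evaluate the Brenier map to $L^2$ error $\varepsilon$, and the Wasserstein-2 distance to additive error $\varepsilon$, in time
$$\exp\big(O(\sqrt d\,\log^5(d\Lambda/\varepsilon))\big)$$
and polynomial memory. The parameter $\Lambda$ bounds Lipschitz constants, aspect ratios and condition numbers. No smoothness of the map is assumed. If the potentials are given by ReLU networks, the map is approximated by a ReLU network of comparable size. To our knowledge, no bound $2^{o(d)}$ was known at inverse polynomial accuracy, even for the uniform measures on two convex bodies.

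**2020 Mathematics Subject Classification.** 49Q22, 65C05, 68T07, 68W20, 52A23.

## 1 Introduction and scope

A common approach to sampling is to construct a map that pushes a simple reference measure $\mu$ to the target $\nu$. The canonical choice is the Brenier map $T$, which minimizes $\int|T(x)-x|^2\,d\mu$ among all such maps and is the gradient of a convex function [6]. It determines the Wasserstein distance $\mathcal W_2(\mu,\nu)$ and motivates transport methods for Bayesian inference [14].

Log-concave measures can be sampled and integrated in polynomial time [3, 13]. For optimal transport between them, the available general guarantees are exponential in the dimension. This work shows that such growth is not necessary.

### 1.1 Related work

**Neural networks and sampling.** Our starting point is the work of Miranda, Schütte, Sommer and Eigel [22]. Following the strategy of emulating a Monte Carlo method by a network [18], they construct ResNet-like samplers for smooth, strongly log-concave targets from network approximations of the drift. Their networks receive fresh noise in every block, and the guarantee concerns only the law of the output. For well-conditioned targets, sampling is now known to need just $d^{o(1)}$ queries [25]. These results do not give the optimal coupling.

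**Computational optimal transport.** One can discretize both measures and apply matrix scaling [2, 9], possibly while lowering the regularization gradually [28]. In our setting this costs $(d\Lambda/\varepsilon)^{O(d)}$. Estimation from samples has minimax rates that deteriorate with $d$ [17]. For very smooth densities the exponent of $1/\varepsilon$ can be made independent of $d$, but the constants may grow exponentially [30]. Log-concavity has been used to obtain convex formulations [20] and convergent gradient flows [12], without a subexponential complexity bound. Computation to very high precision is #P-hard in simple cases [29].

**Tools.** Delalande [10] studied how entropic potentials depend on the regularization, for discrete targets. The spectral gap in Lemma 3.1 follows the Prékopa argument used there and in [8]; see also [11]. Mulcahy and Pal [23] identify the first-order effect of a small regularization for smooth marginals. Our covariance inequality is a form of the dimensional Brascamp–Lieb inequality [5]. We also use the concentration of information content [4, 15] and the divisible sandpile [19]. We recall the idea of replacing a Calderón–Zygmund decomposition by an obstacle problem from work on Riesz transforms [26]. Cooling schedules of ratio $1+1/\sqrt d$ are familiar from volume computation [21].

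### 1.2 Methodology

Let $\mathbb B$ be the closed Euclidean unit ball, and let *the cube* be $[-1,1]^d$. We first consider measures on $\mathbb B$.

**Assumption 1.1.** For some $\Lambda\ge2$ and $n\le\Lambda$, the densities are
$$\mu\propto e^{-V_0}1_{K_0},\qquad \nu\propto e^{-\Phi}\sum_{j=1}^n e^{-V_j}1_{K_j},$$
where

1. each $K_j\subset\mathbb B$ is a convex body containing a given ball of radius $1/\Lambda$;
2. each $V_j$ is convex and $\Lambda$-Lipschitz on the cube, with $|V_j|\le\Lambda$;
3. $\Phi$ is $\Lambda$-Lipschitz on the cube, with $|\Phi|\le\log\Lambda$.

Algorithms may test membership in $K_j$ and request values of $V_j$ and $\Phi$ to a prescribed precision. Time counts bit operations and oracle calls. The next assumption is needed only for networks.

**Assumption 1.2.** For every $\alpha>0$, the functions $V_j$, $\Phi$ and the gauges of the $K_j$ about the given centres have ReLU approximations with uniform error $\alpha$ on the cube. These have at most $N(\alpha)\ge2$ parameters, each of modulus at most $2^{N(\alpha)}$.

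We follow entropically regularized couplings, proportional to
$$e^{\beta\langle x,y\rangle-f(x)-g(y)}\,\mu(dx)\,\nu(dy),$$
from a very small to a polynomially large value of $\beta$. The potentials are never stored. Each is a program that calls earlier programs polynomially many times. The cost is therefore exponential in the number of updates, and the task is to keep that number close to $\sqrt d$.

When $\beta$ is multiplied by $1+\theta$, the first potential becomes $(1+\theta)f+u$. We show that, outside a set of negligible mass, $u$ has size $\theta\sqrt d$ up to logarithms. This uses only the log-concavity of $\mu$.

For $\theta$ slightly below $1/\sqrt d$, the correction can thus be taken uniformly small, with two consequences. It solves an almost linear equation, so a short fixed point iteration finds it. Moreover, the new potential is within a constant of a convex function, so the next conditional distributions can still be sampled.

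### 1.3 Contribution

- We give a subexponential algorithm for Brenier maps and Wasserstein distances, and a corresponding expressivity theorem (Theorem 1.3).
- The exponent depends only polylogarithmically on accuracy and conditioning. Hard constraints, multimodal targets and discontinuous Brenier maps are allowed.
- We construct an annealing step whose errors add up instead of multiplying (Theorem 4.1). One fixed precision then suffices at every level of the recursion.

### 1.4 Main result

Throughout, *polynomial* means $(d\Lambda/\varepsilon)^{O(1)}$, and $C,c>0$ denote universal constants that may change from line to line.

**Theorem 1.3 (Main complexity result).** Suppose Assumption 1.1 holds. Let $T$ be the Brenier map from $\mu$ to $\nu$, let $\varepsilon\in(0,1/2)$, and put
$$\mathcal C=\exp\big(C\sqrt d\,\log^5(d\Lambda/\varepsilon)\big).$$

1. There is an algorithm that, given a point $x$ and a string $\omega$ of polynomially many random bits, computes a vector $\widehat T_\omega(x)$ in time $\mathcal C$ and polynomial memory. With probability at least $1-\varepsilon$ over $\omega$,
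$$\|\widehat T_\omega-T\|_{L^2(\mu)}\le\varepsilon .$$
2. With the same resources and success probability, $\mathcal W_2(\mu,\nu)$ can be estimated to additive error $\varepsilon$.
3. If Assumption 1.2 also holds, there is a ReLU network $\Psi:\mathbb R^d\to\mathbb R^d$ with at most $N(\alpha)^C\,\mathcal C$ parameters, where $\alpha=(d\Lambda/\varepsilon)^{-C}$, such that
$$\mathcal W_2(\Psi_\#\mu,\nu)\le\|\Psi-T\|_{L^2(\mu)}\le\varepsilon .$$Taking $n=1$ and all potentials zero gives the case of two convex bodies. If $\Lambda/\varepsilon\le d^{O(1)}$, the cost is $\exp(d^{1/2+o(1)})$. It remains $2^{o(d)}$ as long as $\Lambda/\varepsilon\le\exp(d^{a})$ for a fixed $a<1/10$.

Truncation gives the following version. It covers the targets of [22] at every condition number, together with their mixtures.

**Corollary 1.4 (Gauss reference).** Let $\mu=\mathcal N(0,I_d)$ and $\nu\propto e^{-\Phi}\sum_{j=1}^ne^{-V_j}$ on $\mathbb R^d$, with $n\le\Lambda$. Suppose each $V_j$ is $\Lambda^{-1}$-strongly convex with $\Lambda$-Lipschitz gradient and $|V_j(0)|,|\nabla V_j(0)|\le\Lambda$. Suppose $\Phi$ is $\Lambda$-Lipschitz with $|\Phi|\le\log\Lambda$. Then the conclusions of Theorem 1.3 hold. For part 3, the approximations of $V_j$ and $\Phi$ are required on a cube of polynomial side length.

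### 1.5 Structure of the paper

Section 2 fixes notation. Section 3 studies the dependence of the potential on $\beta$. Section 4 introduces the annealing scheme, and Section 5 implements it. The proofs are in Appendix A, and standard computational facts are in Appendix B.

## 2 Definitions and notation

In Sections 2–4, $\mu=e^{-U}1_{K_0}\,dx$ is a probability measure with $U$ convex and bounded on $K_0\subset\mathbb B$. The measures $\nu$ and $\rho$ are arbitrary probability measures on $\mathbb B$. For signed measures, $\|\cdot\|_1$ is the total variation norm, equal to the $L^1$ norm of the density.

### 2.1 Gibbs couplings

For a probability measure $\lambda$ on $\mathbb B$, a bounded function $h$ and $\beta>0$, let
$$\mathsf L_{\lambda,\beta}h(z)=\log\int e^{\beta\langle z,y\rangle-h(y)}\,\lambda(dy).$$
This is $\beta$-Lipschitz in $z$ and, by Hölder's inequality, jointly convex in $(z,h)$.

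We use a standard fact [24]. There is exactly one coupling of $\mu$ and $\rho$ of the form
$$\pi=e^{\beta\langle x,y\rangle-f(x)-g(y)}\,\mu\otimes\rho \tag{2.1}$$
with bounded $f,g$. It maximizes $\beta\,\mathbb E\langle X,Y\rangle-\mathrm{KL}(\pi\,|\,\mu\otimes\rho)$ over all couplings. We call it the *Gibbs coupling*. Its potentials satisfy $f=\mathsf L_{\rho,\beta}g$ and $g=\mathsf L_{\mu,\beta}f$, and they are unique up to opposite additive constants.

For $(X,Y)\sim\pi$, write
$$A\xi=\mathbb E[\xi\mid X],\qquad B\xi=\mathbb E[\xi\mid Y],\qquad P=BA,\qquad \tau=1+8\beta .$$
Then $P$ is a self-adjoint Markov operator on $L^2(\rho)$. Unmarked norms and inner products of functions are those of $L^2(\pi)$. We write $\mathrm{Var}_y$ and $\mathrm{Cov}_y$ for variance and covariance given $Y=y$.

The kernel of $P$ is bounded below by a positive constant. Hence $I-P$ is invertible on bounded functions of mean zero. We use this fact only qualitatively.

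The conditional density of $X$ given $Y=y$ is $e^{-W(\cdot,y)}1_{K_0}$, where
$$W(x,y)=U(x)+f(x)+g(y)-\beta\langle x,y\rangle$$
is convex in $x$. Put $\widetilde W=W-BW$.

### 2.2 Tail bounds

For an integrable random variable $\xi$ and $M\ge1$, define
$$[\xi]_M=\sup\big\{\,|\mathbb E[\sigma(\xi-\mathbb E\xi)]|\;:\;0\le\sigma\le M,\ \mathbb E\sigma=1\big\}.$$
This seminorm vanishes on constants, depends only on the law of $\xi$, and does not increase under conditional expectation. Testing with normalized indicators gives
$$\mathbb P\big(|\xi-\mathbb E\xi|>[\xi]_M\big)\le 2/M. \tag{2.2}$$
Jensen's inequality gives
$$\mathbb E e^{|\xi-\mathbb E\xi|/s}\le3\quad\Longrightarrow\quad[\xi]_M\le s\log(3M). \tag{2.3}$$

Prékopa's theorem [27] states that $t\mapsto\log\int e^{-G(x,t)}dx$ is concave whenever the extended-valued function $G$ is jointly convex. It has the following known consequence [4, 15].

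**Lemma 2.1 (Information content).** We have $\mathbb E e^{|U-\mathbb EU|/(2\sqrt d)}\le3$ and $\mathbb E e^{|\widetilde W|/(2\sqrt d)}\le3$.

## 3 Dependence of the potential on the temperature

Let $\pi$ be the Gibbs coupling (2.1).

**Lemma 3.1 (Consequences of log-concavity).**

1. On functions of mean zero, $P$ has norm at most $1-1/\tau$ in $L^2(\rho)$, and $AB$ has norm at most $1-1/\tau$ in $L^2(\mu)$.
2. For every bounded function $v$ of $y$,
$$\int\mathrm{Cov}_y(W,Av)^2\,\rho(dy)\le d\,\|(I-P)v\|^2. \tag{3.1}$$

The right side of (3.1) can be much smaller than the bound $d\,\langle v,(I-P)v\rangle$ that Cauchy–Schwarz would suggest. By duality, (3.1) yields a variance bound for the derivative of the potential that is independent of $\beta$.

A variance bound is insufficient for our purpose, since it would put a power of $1/\varepsilon$ into the exponent of the running time. To obtain tail bounds, we apply (3.1) to test functions of small support.

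**Lemma 3.2 (Halving the height of a density).** Let $M\ge4$, and let $\sigma\le M$ be a probability density with respect to $\rho$. There is a bounded $v\ge0$ such that $\sigma'=\sigma-(I-P)v$ is a probability density with $\sigma'\le M/2$. Moreover, with $\Omega=\{v>0\}$,
$$\rho(\Omega)\le\frac2M,\qquad \|(I-P)v\|^2\le2M,\qquad \int_{\Omega^c}Pv\,d\rho\le1,\qquad \|v\|^2\le4M\tau^2 .$$

**Theorem 3.3 (Tails of the potential increment).** Let $f_\beta$ be the first potential of the Gibbs coupling of $\mu$ and $\rho$ at parameter $\beta$. For $0<\theta\le1$ and $M\ge4$,
$$\big[f_{(1+\theta)\beta}(X)-(1+\theta)f_\beta(X)\big]_M\le C\,\theta\sqrt d\,\log^2(\tau M),\qquad X\sim\mu .$$

It is essential that $\rho$ is arbitrary. We will apply the theorem to the slightly incorrect marginal produced by earlier steps, which need not be log-concave even when $\nu$ is.

The proofs are in Appendix A.2.

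## 4 Perturbed annealing

For a bounded function $g$, put $f=\mathsf L_{\nu,\beta}g$ and
$$\pi[\beta,g]=e^{\beta\langle x,y\rangle-f(x)-g(y)}\,\mu\otimes\nu .$$
The first marginal is $\mu$. Denote the second by $\nu[\beta,g]$. Then $\pi[\beta,g]$ is exactly the Gibbs coupling of $\mu$ and $\nu[\beta,g]$, with first potential $f$. The operators $A,B$ below refer to this coupling.

Let $\Pi$ be the orthogonal projection onto functions of the form $u(x)+v(y)$. By Lemma 3.1, $\Pi\xi=u+v$ with
$$u=\sum_{k\ge0}(AB)^kA(\xi-B\xi),\qquad v=B(\xi-u). \tag{4.1}$$
Indeed, both $A$ and $B$ annihilate $\xi-u-v$. Note that $\mathbb Eu=0$.

A bar denotes clipping to $[-\frac1{16},\frac1{16}]$. Let $\chi(s)=e^s-1-s$ for $|s|\le\frac14$, extended continuously by constants outside this interval. The function $\chi$ is $\frac12$-Lipschitz.

**Annealing step.** Given $\beta$, $g$, a step size $\theta$ and a tolerance $\delta$, put
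$$\beta^+=(1+\theta)\beta,\qquad w=\theta\,(I-B)\big(\beta\langle x,y\rangle-f(x)\big),\qquad J=\lceil\log_2(1/\delta)\rceil .$$

1. Set $z_0=0$. For $k=1,\dots,J$, choose bounded $u_k(x)$ and $v_k(y)$ such that $z_k=u_k+v_k$ satisfies
$$\big\|z_k-\Pi\big(\bar w+\chi(\bar w-z_{k-1})\big)\big\|\le\delta,\qquad|\mathbb Eu_k|\le\delta .$$
2. Choose $F$ with $\|F-(1+\theta)f-\bar u_J\|_\infty\le\delta$.
3. Choose $g^+$ with $\|g^+-\mathsf L_{\mu,\beta^+}F\|_\infty\le\delta$.

Uniform norms are taken over the cube.

**Theorem 4.1 (Perturbed annealing step).** Let $\delta\le1/(4\tau)$ and $0<\theta\le c/(\sqrt d\log^2(1/\delta))$. For every bounded $g$ and all admissible choices above,
$$\|\nu[\beta^+,g^+]-\nu\|_1\le\|\nu[\beta,g]-\nu\|_1+C\tau^{3/2}\sqrt\delta .$$

Once $\beta$ is large, a small marginal error implies a small error in the map.

**Proposition 4.2 (From couplings to maps).** Let $\mu$ satisfy Assumption 1.1 and let $\beta\ge1$. For $(X,Y)\sim\pi[\beta,g]$,
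$$\mathbb E|Y-T(X)|^2\le Cd^{3/2}\Lambda\left(\|\nu[\beta,g]-\nu\|_1+\frac{d\log(3\beta)}{\beta}\right)^{1/2}.$$

The proofs are in Appendix A.3.

## 5 Approximation of the Brenier map

Partition the cube into congruent cubic cells of inverse polynomial side length. A *grid program* is a deterministic program that receives the index of a cell and returns a number with $O(\log(d\Lambda/\varepsilon))$ bits. It defines a piecewise constant function. Functions of $(x,y)$ are represented using pairs of cells.

Call a grid program *$\beta$-admissible* if it is uniformly within distance $1$ of a convex, $\beta$-Lipschitz function on the cube. That convex function need not be known.

**Lemma 5.1 (Tilted sampling).** Suppose Assumption 1.1 holds. Let $\lambda\in\{\mu,\nu\}$, let $h$ be $\beta$-admissible, and let $z$ be the origin or a cell centre. If $\beta$ and $1/\alpha$ are polynomial, then polynomially many operations and calls of $h$ suffice for each of the following tasks:

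1. drawing the cell of a sample from the measure proportional to $e^{\beta\langle z,\cdot\rangle-h}\lambda$, up to total variation error $\alpha$;
2. estimating $\mathsf L_{\lambda,\beta}h(z)$ to error $\alpha$ with probability at least $3/4$.

This standard lemma is the only place where the form of $\nu$ matters. Parts 1 and 2 of Theorem 1.3 hold for any target on $\mathbb B$ for which these two operations are available.

**Proposition 5.2 (Implementation of one step).** Let $\beta$ and $1/\delta$ be polynomial, let $\delta,\theta$ be as in Theorem 4.1, and let $g$ be $\beta$-admissible. Suppose the inverse cell size exceeds a suitable fixed polynomial in $d,\beta,1/\delta$.

Using polynomially many random bits, one can define a sequence of $O(\log(1/\delta))$ grid programs with the following properties. Each makes polynomially many operations and calls of $g$ or of earlier programs. With probability at least $1-\delta$, the last one is a valid output $g^+$ of the annealing step. In particular, it is then $\beta^+$-admissible.

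The random bits are fixed once. Each program is therefore an exactly computable function, and its error is already covered by Theorem 4.1. It is never asked for more precision by a later program.

Appendix A.4 proves the proposition and derives the main results by repeating the step $O(\sqrt d\log^3(d\Lambda/\varepsilon))$ times.

## 6 Conclusion

Optimal transport from a log-concave reference has subexponential algorithms and network approximations whenever the tilts of the target can be sampled and integrated efficiently. The reference supplies all the geometry that the argument needs.

The bound is not polynomial, and it is not intended as a practical method. For product measures, potential increments are sums of $d$ independent terms. The factor $\sqrt d$ in Theorem 3.3 therefore cannot be removed, and a smaller exponent would require updates that are not uniformly bounded. We prove no lower bound for the transport problem itself. Whether the Wasserstein distance between arbitrary convex bodies can be approximated in polynomial time remains open.

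## Appendix A. Proofs of main results

### A.1 Preliminaries

*Proof of Lemma 2.1.* Let $e^{-H}1_{K_0}$ be a probability density with $H$ convex and bounded. The perspective $(z,\lambda)\mapsto\lambda H(z/\lambda)$ is convex on $\{\lambda>0,\ z\in\lambda K_0\}$. By Prékopa's theorem,
$$\lambda\mapsto d\log\lambda+\log\int_{K_0}e^{-\lambda H}dx$$
is concave. At $\lambda=1$ it has value $0$ and derivative $d-\mathbb EH$. The tangent inequality at $\lambda=1-t$ gives
$$\log\mathbb Ee^{t(H-\mathbb EH)}\le d\,(-t-\log(1-t))\le dt^2,\qquad|t|\le\tfrac12 .$$
Taking $t=\pm1/(2\sqrt d)$ yields $\mathbb Ee^{|H-\mathbb EH|/(2\sqrt d)}\le2e^{1/4}<3$. Apply this to $H=U$ and to $H=W(\cdot,y)$. ∎

### A.2 Dependence of the potential on the temperature

*Proof of Lemma 3.1.* For bounded $v$, let $G(x,t)=\mathsf L_{\rho,\beta}(g-tv)(x)$. This function is jointly convex, and uniformly in $x$,
$$G(x,t)=f(x)+t\,Av(x)+\tfrac{t^2}2\,\Gamma(x)+O(t^3),\qquad\Gamma=A(v^2)-(Av)^2 .$$
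All integrands below and their derivatives are bounded, so we may differentiate under the integral.

*Part 1.* The function $t\mapsto\log\int e^{-G(x,t)/\beta}d\mu$ is concave. Its second derivative at zero gives
$$\mathrm{Var}_{\tilde\mu}(Av)\le\beta\,\mathbb E_{\tilde\mu}\Gamma,\qquad\tilde\mu\propto e^{-f/\beta}\mu .$$
Since $f/\beta$ has oscillation at most $2$ on $\mathbb B$, comparison of the densities gives
$$\mathrm{Var}_\mu(Av)\le e^2\beta\,\mathbb E_\mu\Gamma\le8\beta\,(\|v\|^2-\|Av\|^2).$$
For centred $v$, this says $\|Av\|^2\le(1-1/\tau)\|v\|^2$. The claim follows because $A:L^2(\rho)\to L^2(\mu)$ has adjoint $B$.

*Part 2.* Fix $y$. The function $H(x,t)=W(x,y)-f(x)+G(x,t)$ is jointly convex. Applying Prékopa's theorem to its perspective shows that
$$(\lambda,s)\mapsto d\log\lambda+\log\int_{K_0}e^{-\lambda H(x,s/\lambda)}dx$$
is concave. We have
$$\lambda H(x,s/\lambda)=\lambda W+s\,Av+\frac{s^2}{2\lambda}\Gamma+O(s^3).$$
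The negative Hessian at $(1,0)$ is therefore
$$\begin{pmatrix}d-\mathrm{Var}_yW&-\mathrm{Cov}_y(W,Av)\\-\mathrm{Cov}_y(W,Av)&D(y)\end{pmatrix}\succeq0,\qquad D=B\Gamma-\mathrm{Var}_y(Av).$$
Hence $\mathrm{Cov}_y(W,Av)^2\le d\,D(y)$. Since $\|Av\|^2=\langle v,Pv\rangle$,
$$\int D\,d\rho=(\|v\|^2-\|Av\|^2)-(\|Av\|^2-\|Pv\|^2)=\|(I-P)v\|^2 .\qquad∎$$

*Proof of Lemma 3.2.* Set $v_0=0$ and $v_{k+1}=(\sigma+Pv_k-M/2)_+$. This sequence increases. Let $v^\circ$ be a bounded solution of $(I-P)v^\circ=\sigma-1$, made nonnegative by adding a constant. Induction gives $v_k\le v^\circ$. Thus the limit $v$ is bounded and satisfies
$$v=(\sigma+Pv-M/2)_+,\qquad\sigma'=\min(\sigma+Pv,\,M/2).$$
Since $P$ preserves $\rho$, the function $\sigma'$ is a probability density.

On $\Omega$ we have $\sigma'=M/2$, so $\rho(\Omega)\le2/M$. On $\Omega^c$ we have $Pv\le\sigma'$, which gives the third estimate. Next,
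$$\|(I-P)v\|^2=\|\sigma-\sigma'\|^2\le\|\sigma\|^2+\|\sigma'\|^2\le2M.$$
Finally, $\rho(\Omega)\le\frac12$ implies $(\mathbb Ev)^2\le\frac12\|v\|^2$. By Lemma 3.1,
$$\|v\|^2\le2\,\mathrm{Var}(v)\le2\tau^2\|(I-P)v\|^2\le4M\tau^2 .\qquad∎$$

*Proof of Theorem 3.3.*

**Step 1: the derivative.** The equation $g-\mathsf L_{\mu,\beta}\mathsf L_{\rho,\beta}g=0$ is smooth in $(\beta,g)$. Its derivative in $g$ is $I-P$, which is invertible on $L^\infty(\rho)$ modulo constants. A solution modulo constants is an actual solution, since both marginals have mass one. By the implicit function theorem, the potentials can be chosen continuously differentiable in $\beta$ with values in $L^\infty$; compare [7].

Put
$$a=\beta\,\partial_\beta f-f,\qquad b=\beta\,\partial_\beta g-g.$$
The exponent in (2.1) equals $U-W$. Applying $\beta\partial_\beta$ to it gives $U-W-a-b$. Both marginals are fixed, so $A$ and $B$ annihilate this function.

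Let $h=B(U-a)$. The equation for $B$ gives $b=h-BW$. The equation for $A$ then gives
$$U-a=Ah+A\widetilde W. \tag{A.1}$$
Applying $B$ yields $(I-P)h=BA\widetilde W$. Thus, for bounded $v$,
$$\langle h,(I-P)v\rangle=\mathbb E[\widetilde W\,Av]=\int\mathrm{Cov}_y(W,Av)\,d\rho . \tag{A.2}$$

**Step 2: one halving.** Let $\sigma\le M'$ be a probability density, where $4\le M'\le M$. Take $v,\sigma',\Omega$ from Lemma 3.2, and split the last integral in (A.2). On $\Omega$, Cauchy–Schwarz and (3.1) give
$$\int_\Omega|\mathrm{Cov}_y(W,Av)|\,d\rho\le\Big(\frac2{M'}\cdot d\cdot2M'\Big)^{1/2}=2\sqrt d .$$
Since $Av\ge0$, for every $s\ge0$ we also have
$$|\mathrm{Cov}_y(W,Av)|\le s\,Pv+B\big((|\widetilde W|-s)_+\,Av\big).$$
Lemma 2.1 and the inequality $t_+^2\le2e^t$ give
$$\|(|\widetilde W|-s)_+\|^2\le24d\,e^{-s/(2\sqrt d)}.$$
Choose $s=2\sqrt d\log(M'\tau^2)$. The last two estimates of Lemma 3.2 then show that
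$$\int_{\Omega^c}|\mathrm{Cov}_y(W,Av)|\,d\rho\le s+\|(|\widetilde W|-s)_+\|\,\|v\|\le s+10\sqrt d .$$
Consequently,
$$|\langle h,\sigma-\sigma'\rangle|\le C\sqrt d\log(\tau M).$$

**Step 3: iteration.** Start from any probability density bounded by $M$. After at most $\log_2M$ halvings we reach a density $\sigma''\le4$. Solving $(I-P)v=\sigma''-1$ and using (A.2) and (3.1) gives
$$|\langle h,\sigma''-1\rangle|\le\sqrt d\,\|\sigma''-1\|\le2\sqrt d .$$
Summing, $[h]_M\le C\sqrt d\log^2(\tau M)$. By (A.1), Lemma 2.1 and (2.3),
$$[a]_M\le[U]_M+[h]_M+[\widetilde W]_M\le C\sqrt d\log^2(\tau M).$$

**Step 4: integration.** Write $a_s$ for the function $a$ at parameter $s$, so that $\partial_s(f_s/s)=a_s/s^2$. With $\beta^+=(1+\theta)\beta$,
$$f_{\beta^+}-(1+\theta)f_\beta=\beta^+\int_\beta^{\beta^+}a_s\,\frac{ds}{s^2}.$$
The weights integrate to $\theta$. The law of $X$ is $\mu$ for every $s$, and $1+8s\le2\tau$. The triangle inequality for $[\cdot]_M$ completes the proof. ∎

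### A.3 Perturbed annealing

*Proof of Theorem 4.1.* Write $\pi=\pi[\beta,g]$ and $\rho=\nu[\beta,g]$. For bounded $\xi(x,y)$, define
$$\pi^\xi=\frac{e^\xi}{Be^\xi}\,\pi .$$
This probability measure has second marginal $\rho$. It is unchanged when a function of $y$ is added to $\xi$.

Let $f^*$ be the first potential of the Gibbs coupling of $\mu$ and $\rho$ at $\beta^+$. Normalize it so that $u^*=f^*-(1+\theta)f$ has mean zero. That Gibbs coupling is $\pi^{w-u^*}$. In particular, $\pi^{w-u^*}$ has first marginal $\mu$.

**Step 1: smallness.** Apply Theorem 3.3 with $M=1/\delta$. If $c$ is small, (2.2) gives
$$\mu(|u^*|>\tfrac1{16})\le2\delta. \tag{A.3}$$
The centred function $u^*$ is $2\beta^+$-Lipschitz, so $|u^*|\le4\beta^+\le\tau$ on $\mathbb B$. Hence $|\mathbb E\bar u^*|\le2\tau\delta$.

With $\widetilde U=U-\mathbb EU$, we have $w=\theta(\widetilde U-B\widetilde U-\widetilde W)$. Lemma 2.1 and Jensen's inequality give $\mathbb Ee^{|w|/(6\theta\sqrt d)}\le3$. For small $c$, it follows that
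$$\mathbb E\big[e^{|w|}1_{\{|w|>1/16\}}\big]\le\delta. \tag{A.4}$$

**Step 2: clipping.** We claim that
$$\|\pi^{w-u}-\pi^{\bar w-\bar u}\|_1\le C\delta \tag{A.5}$$
both for $u=u^*$ and for every $u(x)$ with $|u|\le\frac1{16}$.

Let $S=\{(x,y):|u(x)|>\frac1{16}\}$ and $E=\{|w|\le\frac1{16}\}\setminus S$. In both cases, $\pi(S)\le2\delta$ and $\pi^{w-u}(S)\le2\delta$. For $u=u^*$ this follows from (A.3), because both first marginals are $\mu$. Therefore $\pi(E^c)\le3\delta$. Since $\pi^{\bar w-\bar u}\le e^{1/4}\pi$, also $\pi^{\bar w-\bar u}(E^c)\le C\delta$.

The points $y$ with $\pi(E\mid y)<\frac12$ have $\rho$-measure at most $6\delta$. At all other points, $Be^{w-u}\ge\frac12e^{-1/8}$. Together with (A.4), this gives $\pi^{w-u}(E^c)\le C\delta$.

For each $y$, the two conditional laws in (A.5) have proportional restrictions to the section of $E$. Their distance is thus at most twice the sum of their masses outside that section. Integrating in $y$ proves (A.5).

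**Step 3: the fixed point iteration.** Put
$$z^*=\bar u^*+\log Be^{\bar w-\bar u^*},\qquad r=\bar w-z^* .$$
Then $|r|\le\frac14$ and $\pi^{\bar w-\bar u^*}=e^r\pi$. We have $B(e^r-1)=0$. By (A.5), the function $A(e^r-1)$ has $L^1(\mu)$ norm at most $C\delta$. It is bounded by $1$, so its $L^2$ norm is at most $C\sqrt\delta$. Formula (4.1) and Lemma 3.1 now give
$$\|\Pi(e^r-1)\|\le C\tau\sqrt\delta .$$

The map $\mathcal T(z)=\Pi(\bar w+\chi(\bar w-z))$ is a $\frac12$-contraction on $L^2(\pi)$. Moreover,
$$\mathcal T(z^*)=\Pi(z^*+r+\chi(r))=z^*+\Pi(e^r-1).$$
Thus
$$\|z_k-z^*\|\le\tfrac12\|z_{k-1}-z^*\|+C\tau\sqrt\delta .$$
Since $\|z^*\|\le1$, we obtain $\|z_J-z^*\|\le C\tau\sqrt\delta$.

For any $z=u(x)+v(y)$, Lemma 3.1 gives
$$\mathrm{Var}(u)\le\tau\|u-Bu\|^2=\tau\|z-Bz\|^2\le\tau\|z\|^2 .$$
Apply this to $z_J-z^*$, and use the bounds on the means of $u_J$ and $\bar u^*$. We get
$$\|\bar u_J-\bar u^*\|\le\|u_J-\bar u^*\|\le C\tau^{3/2}\sqrt\delta .$$
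For $|\xi|,|\xi'|\le\frac18$, the definition of $\pi^\xi$ gives $\|\pi^\xi-\pi^{\xi'}\|_1\le C\|\xi-\xi'\|$. Using (A.5) twice, we conclude that
$$\|\pi^{w-\bar u_J}-\pi^{w-u^*}\|_1\le C\tau^{3/2}\sqrt\delta . \tag{A.6}$$

**Step 4: the new marginal.** Consider the Markov kernel
$$\mathsf K(dx\mid y)\propto e^{\beta^+\langle x,y\rangle-F(x)}\mu(dx).$$
It is within a factor $e^{\pm2\delta}$ of the conditional law of $X$ under $\pi^{w-\bar u_J}$. By (A.6), $\|\rho\mathsf K-\mu\|_1\le C\tau^{3/2}\sqrt\delta$. Markov kernels contract total variation, so
$$\|\nu\mathsf K-\mu\|_1\le\|\nu-\rho\|_1+C\tau^{3/2}\sqrt\delta .$$

Let $g^\circ=\mathsf L_{\mu,\beta^+}F$. The joint law $\nu(dy)\mathsf K(dx\mid y)$ has marginals $\nu\mathsf K$ and $\nu$. Its conditional law of $Y$ given $X$ is the same as that of $\pi[\beta^+,g^\circ]$. A second contraction gives
$$\|\nu[\beta^+,g^\circ]-\nu\|_1\le\|\mu-\nu\mathsf K\|_1 .$$
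Replacing $g^\circ$ by $g^+$ changes the joint density by a factor $e^{\pm2\delta}$, which adds at most $C\delta$. ∎

*Proof of Proposition 4.2.* Write $\rho=\nu[\beta,g]$. Let $\mathcal V(\rho)$ be the maximum of $\mathbb E\langle X,Y\rangle$ over couplings of $\mu$ and $\rho$. Coupling $\rho$ maximally with $\nu$ shows that
$$|\mathcal V(\rho)-\mathcal V(\nu)|\le\|\rho-\nu\|_1.$$

Partition $\mathbb B$ into at most $(3\beta)^d$ sets of diameter at most $2/\beta$. In an optimal coupling of $\mu$ and $\rho$, resample $X$ from $\mu$ conditioned on its set. The new coupling has mutual information at most $d\log(3\beta)$ and loses at most $2/\beta$ in the objective. The variational property of the Gibbs coupling gives
$$\mathbb E_{\pi[\beta,g]}\langle X,Y\rangle\ge\mathcal V(\rho)-\frac{2+d\log(3\beta)}\beta .$$

By Kantorovich duality and Brenier's theorem, there are convex 1-Lipschitz functions $\varphi,\psi$ such that $T=\nabla\varphi$ almost everywhere, $\int\varphi\,d\mu+\int\psi\,d\nu=\mathcal V(\nu)$, and
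$$\Delta(x,y):=\varphi(x)+\psi(y)-\langle x,y\rangle\ge0\qquad\text{on }\mathbb R^d\times\mathbb B .$$
Hence
$$\mathbb E\Delta\le\zeta:=2\|\rho-\nu\|_1+\frac{2+d\log(3\beta)}\beta .$$

For $t>0$, put $q_i(x)=(\varphi(x+te_i)-\varphi(x))/t$. The inequalities $\Delta(x\pm te_i,y)\ge0$ give
$$q_i(x-te_i)-\Delta(x,y)/t\le y_i\le q_i(x)+\Delta(x,y)/t .$$
By convexity, $T_i(x)$ lies between $q_i(x-te_i)$ and $q_i(x)$. Therefore
$$|y_i-T_i(x)|\le\Delta(x,y)/t+q_i(x)-q_i(x-te_i). \tag{A.7}$$
Since $|q_i|\le1$, the $\mu$-mean of the last difference is at most $\|\mu-\mu(\cdot+te_i)\|_1$.

This distance is at most $8d\Lambda^2t$. To see it, assume $s=\Lambda t<1$, the other case being trivial. Contract $K_0$ by the factor $1-s$ about the centre of its inner ball. The resulting set $K'$ satisfies $K'+t\mathbb B\subset K_0$ and $\mu(K')\ge(1-s)^de^{-2\Lambda s}$. The two measures thus have common mass at least
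$$e^{-\Lambda t}\mu(K')\ge1-4d\Lambda^2t .$$

Summing (A.7) over $i$ gives $\mathbb E|Y-T(X)|\le d(\zeta/t+8d\Lambda^2t)$. Optimize over $t$ and use $|Y-T(X)|\le2$. ∎

### A.4 Approximation of the Brenier map

*Proof of Proposition 5.2.* We convert randomized estimates into uniformly accurate grid programs by Lemma B.1. The internal tolerances, failure probabilities and cell size are sufficiently small inverse polynomials in $d,\beta,1/\delta$.

First apply Lemma 5.1 to $g$. Since $f=\mathsf L_{\nu,\beta}g$ is $\beta$-Lipschitz, we obtain a grid program $\hat f$ that approximates $f$ uniformly. It is $\beta$-admissible.

We can now sample both conditional laws of $\pi[\beta,g]$ to inverse polynomial total variation error, using $g$ for $Y$ and $\hat f$ for $X$. Replacing $f$ by $\hat f$ changes a conditional density by at most a factor $e^{2\|f-\hat f\|_\infty}$. Moving the conditioning point by a distance $s$ changes it by at most a factor $e^{2\beta s}$. We may therefore round all points to cell centres.

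The function $\beta\langle x,y\rangle-f(x)$ has polynomial oscillation and Lipschitz constant. Estimating its conditional mean gives a grid program $\hat w$ that approximates $\bar w$ uniformly.

Suppose $z_{k-1}$ has been constructed, and put $\xi=\hat w+\chi(\hat w-z_{k-1})$, evaluated to the internal precision. Then $|\xi|\le1$. Truncate the series (4.1) after
$$n_0=\lceil C\tau\log(\tau/\delta)\rceil$$
terms. By Lemma 3.1, this causes an $L^2$ error of at most $\delta/10$.

Let $X_0=x,Y_0,X_1,Y_1,\dots$ be obtained by sampling the two conditional laws alternately. The truncated series equals
$$\mathbb E\sum_{l=0}^{n_0-1}\big(\xi(X_l,Y_l)-\xi(X_{l+1},Y_l)\big).$$
The random sum is bounded by $2n_0$, so polynomially many simulations estimate its mean to the required precision. The function $\xi$ is constant on pairs of cells. Hence this mean varies by at most $Cn_0\beta s$ on a cell of diameter $s$. Lemma B.1 gives a grid program $u_k$. Estimating $B(\xi-u_k)$ in the same way gives $v_k$.

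The truncated series has mean zero, and $\Pi$ is an $L^2$ contraction. Thus $u_k,v_k$ satisfy the requirements of the annealing step.

Finally, let $F=(1+\theta)\hat f+\bar u_J$, rounded to the internal precision. It is within $\frac1{16}+\delta$ of the convex function $(1+\theta)f$ on the entire cube, so it is $\beta^+$-admissible. Lemmas 5.1 and B.1 give $g^+$. We have defined $O(J)$ programs, and a union bound completes the proof. ∎

*Proof of Theorem 1.3.* Let $\ell=\log(d\Lambda/\varepsilon)$. Choose dyadic parameters
$$\beta_*\asymp e^{C_1\ell},\qquad\delta\asymp e^{-C_2\ell},\qquad\theta\asymp\frac{c}{\sqrt d\log^2(1/\delta)},$$
where first $C_1$ and then $C_2$ is taken sufficiently large.

**Accuracy.** Start with $\beta_0=\delta$ and $g_0=0$. The density of $\pi[\beta_0,0]$ with respect to $\mu\otimes\nu$ lies in $[e^{-2\delta},e^{2\delta}]$, so the initial marginal error is at most $C\delta$.

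Apply Proposition 5.2 until the parameter first exceeds $\beta_*$. After each step, subtract a constant from $g$ to keep its values polynomially bounded; this does not affect the coupling. The number of steps is
$$k_*=O(\ell/\theta)=O(\sqrt d\,\ell^3).$$
The hypotheses of Theorem 4.1 hold at every step. With probability at least $1-k_*\delta$, the final pair $(\beta,g)$ satisfies
$$\|\nu[\beta,g]-\nu\|_1\le Ck_*\beta_*^{3/2}\sqrt\delta .$$
By Proposition 4.2 and Jensen's inequality, the constants can be chosen so that the map $x\mapsto\mathbb E[Y\mid X=x]$ is within $\varepsilon/2$ of $T$ in $L^2(\mu)$.

This map is $\beta$-Lipschitz, since its derivative is $\beta\,\mathrm{Cov}(Y\mid X=x)$. One more application of Lemmas 5.1 and B.1 approximates it uniformly within $\varepsilon/2$ by a vector of grid programs $\widehat T_\omega$, with values in the cube. The total failure probability is at most $\varepsilon$.

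**Cost.** We have defined $O(k_*\ell)$ successive levels of programs. Each makes at most $e^{C\ell}$ operations and calls of earlier programs. The constant is the same at all levels, because the grid and the tolerances never change. One evaluation therefore costs
$$\exp(O(k_*\ell^2))=\exp(O(\sqrt d\,\ell^5)).$$
The memory consists of the random strings and a stack of $O(k_*\ell)$ frames, each of polynomial size. This proves part 1.

**The distance.** We have $\mathcal W_2(\mu,\nu)=\|T-\mathrm{id}\|_{L^2(\mu)}$. Apply part 1 with accuracy $\varepsilon/2$. Then estimate $\mathbb E_\mu|\widehat T_\omega(X)-X|^2$ within $\varepsilon^2/4$, using polynomially many samples from Lemma 5.1. Taking the square root proves part 2.

**Networks.** The algorithm uses only values of the potentials and gauges to inverse polynomial accuracy. Supply these by the networks of Assumption 1.2. Their weights can be rounded to $(N(\alpha)+\ell)^{O(1)}$ bits while preserving this accuracy up to a constant. Each oracle is then replaced by an ordinary computation of length polynomial in $N(\alpha)$, $d$ and $\ell$.

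Fix a string $\omega$ for which the error is at most $\varepsilon/2$. The result is a deterministic grid program with running time $N(\alpha)^{O(1)}\exp(O(\sqrt d\,\ell^5))$. Lemma B.2 converts it into the required network. Finally, $(\Psi(X),T(X))$ is a coupling of $\Psi_\#\mu$ and $\nu$. This proves part 3. ∎

*Proof of Corollary 1.4.* Each component of $\nu$ is $\Lambda^{-1}$-strongly log-concave, with mode within distance $\Lambda^2$ of the origin. The factor $e^{-\Phi}$ increases moments by at most $\Lambda^2$. Hence the fourth moments of $\mu$ and $\nu$ are at most $m^4$ for some polynomial $m\ge1$.

Let $\mu_R,\nu_R$ be the two measures conditioned on $R\mathbb B$, where $R\ge2m^2$, and let $T_R$ be their Brenier map. For polynomial $R$, rescaling by $1/R$ gives a pair that satisfies Assumption 1.1 with a polynomial parameter. Theorem 1.3 therefore approximates $T_R$.

Put $\eta=m^4/R^4$. Then $(1-\eta)\mu_R\le\mu$ and $(1-\eta)\nu_R\le\nu$. By Cauchy–Schwarz, each truncation moves the measure by at most $Cm\eta^{1/4}$ in $\mathcal W_2$.

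Complete $(1-\eta)(\mathrm{id},T_R)_\#\mu_R$ to a coupling of $\mu$ and $\nu$. The added part has quadratic cost at most $4m^2\sqrt\eta$. Let $\varphi$ be the Brenier potential of the original pair, and define $\Delta$ using $\psi=\varphi^*$. Under the completed coupling,
$$\mathbb E\Delta=\tfrac12\big(\mathbb E|X-Y|^2-\mathcal W_2^2(\mu,\nu)\big)\le Cm^3/R .$$

Inequality (A.7) remains valid. For $t\le1$, convexity and the Gaussian change of measure give
$$\mathbb E[q_i(X)-q_i(X-te_i)]\le\mathbb E[T_i(X+te_i)-T_i(X-te_i)]\le2m\sqrt{e^{t^2}-1}\le4mt .$$
Taking $t=m/\sqrt R$ yields $\mathbb E|Y-T(X)|\le Cdm^2/\sqrt R$. The $L^4$ norm of $Y-T(X)$ is at most $2m$. Interpolation between $L^1$ and $L^4$ shows that a polynomial $R$ ensures
$$\|T_R-T\|_{L^2(\mu_R)}\le\varepsilon/4 .$$

Our approximations of $T_R$, extended by zero where undefined, are bounded by $R\sqrt d$. The Gaussian tail and the $L^4$ bound on $T$ make their error outside $R\mathbb B$ at most $\varepsilon/4$, again for polynomial $R$. This proves the assertions about the map. The assertion about the distance follows from the truncation estimate. ∎

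## Appendix B. Standard results for samplers and networks

We use the following result on grid walks [3, 16]. Let $H$ be convex and $L$-Lipschitz on the cube, with $L\ge1$. On a cubic grid of mesh $s\le c/(dL)$, the lazy nearest-neighbour Metropolis walk with weights $e^{-H}$ has spectral gap at least $(s/d)^{C}$.

*Proof of Lemma 5.1.* Consider one component. Let $h_0$ be a convex $\beta$-Lipschitz function with $|h-h_0|\le1$, and put
$$H=V_j+\Phi+h-\beta\langle z,\cdot\rangle,\qquad H_0=V_j+h_0-\beta\langle z,\cdot\rangle,$$
omitting $\Phi$ when $j=0$. Then $H_0$ is convex with polynomial Lipschitz constant $L$, and $|H-H_0|\le1+\log\Lambda$.

Let $p$ be the positive part of the gauge of $K_j$ minus one. This function is convex and $\Lambda$-Lipschitz, and it can be evaluated by bisection. Contracting about the centre of the inner ball shows that the $e^{-H_0}$-mass of $\{p\le s\}$ in the cube is at most $e^{(d+2L)s}$ times that of $K_j$. For $R>d+2L$, integration against $Re^{-Rs}ds$ gives
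$$\int_{[-1,1]^d\setminus K_j}e^{-H_0-Rp}\,dx\le\frac{d+2L}{R-d-2L}\int_{K_j}e^{-H_0}\,dx .$$
For polynomial $R$, we may thus replace $e^{-H}1_{K_j}$ by $e^{-H-Rp}$ on the cube, with an arbitrarily small inverse polynomial relative error.

Refine the cells to an inverse polynomial mesh on which $H+Rp$ is nearly constant. This is possible because $h$ is constant on the original cells. The walk for $H_0+Rp$ has an inverse polynomial gap. Passing to the computed values of $H+Rp$ changes stationary probabilities and edge weights by polynomial factors, so the gap remains inverse polynomial. The smallest stationary probability is at least the exponential of minus a polynomial. The walk therefore mixes in polynomial time from any start.

The same argument applies to $t(H+Rp)$ for $0\le t\le1$. Write the integral as a telescoping product over a polynomially fine sequence of values of $t$. Each factor is the mean of a variable in $[e^{-1},e]$, so polynomially many samples estimate the product to the required relative accuracy.

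For a mixture, add the component integrals, and sample a component in proportion to its integral. The transform $\mathsf L_{\lambda,\beta}h(z)$ is the logarithm of a ratio of two such sums. ∎

The next lemma is Adleman's argument [1].

**Lemma B.1 (Fixing the randomness).** Let $1/\alpha$ be polynomial. Suppose a function varies by at most $\alpha$ on each cell, or on each pair of cells. Suppose its value at any centre can be estimated within $\alpha$ with probability $3/4$, using polynomially many operations and calls of given grid programs.

Then polynomially many random bits define a grid program that approximates the function uniformly within $2\alpha$, except with probability $\alpha$. This program also makes polynomially many operations and calls.

*Proof.* There are $\exp(O(d\log(d\Lambda/\varepsilon)))$ cells or pairs of cells. The median of polynomially many independent runs has failure probability at most $\alpha$ divided by this number. Use the same random string for every input, and take a union bound. ∎

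**Lemma B.2 (From programs to networks).** Let a vector-valued grid program without oracles have running time $t$ and values in the cube. For every $\alpha>0$, there is a ReLU network with values in the cube and $(td\Lambda/\varepsilon)^{O(1)}$ parameters that approximates the program within $\alpha$ in $L^2(\mu)$.

*Proof.* For each coordinate and each grid threshold $s$, form
$$\mathrm{ReLU}(a(x_i-s))-\mathrm{ReLU}(a(x_i-s)-1).$$
Outside slabs of width $1/a$, these values are bits that determine the cell. A computation of length $t$ is simulated by a Boolean circuit of size polynomial in $t$ and the input length. On bits, negation is $1-b$ and conjunction is $\mathrm{ReLU}(b+b'-1)$. A linear layer decodes the output, and a final layer clips it to the cube.

The network agrees with the program outside the slabs. Their $\mu$-measure tends to zero as $a\to\infty$. ∎
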